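# Lazy boosting of $k$-NN on sorted data and the parity of the number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The UNN algorithm of Piro, Nock, Nielsen and Barlaud learns one voting weight per prototype of a $k$-nearest neighbors ($k$-NN) rule by exact coordinate descent on a surrogate risk. Its lazy version visits every prototype once, one class after another. We ask what this version learns when the examples of each class are stored in the order of one feature, as in a sorted file.

We show that the answer depends on the parity of the number of classes. In the large-sample limit, sweeping through a class leaves the surrogate risk unchanged and *reflects* the score across its optimal value. With an odd number of overlapping classes, the resulting rule is Bayes consistent. With an even number, the reflections cancel and the scores tend to zero. For large $k$ we also identify what remains: with two classes, the rule predicts the class whose posterior is *decreasing* along the sorted feature. Its test error can then tend to 98.5% on a problem with Bayes error 1.5%. We prove these results for the squared loss in every dimension. On the line we treat all smooth losses with positive curvature, including the exponential loss.

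# 1 Introduction

## 1.1 Lazy boosting of nearest neighbors

A leveraged $k$-NN rule gives each prototype a real coefficient and adds up the coefficients of the $k$ prototypes closest to the query. Piro et al (2010) fit these coefficients with UNN. At each round an oracle names a prototype, and its coefficient is set by an exact line search. Their *boosting* oracle looks for a prototype with a large update. Their *lazy* oracle runs for $m$ rounds on $m$ examples, either at random or class by class.

The class-by-class oracle leaves the order within a class to the data file, and files are often sorted. This looks harmless, since every coefficient is optimized and no step increases the surrogate risk. We show that it can change the classifier completely, even for i.i.d. examples from a smooth distribution.

## 1.2 The order of the updates

Earlier work bears on this question in three ways.

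- *Boosting nearest neighbors.* Piro et al (2010, 2012) study convergence as the number of rounds grows on a fixed sample. D'Ambrosio et al (2012) and Nock et al (2015) treat posterior estimation and Newton-type updates, with rates under weak learning assumptions. Such assumptions ask the chosen prototype to make progress, which a lazy oracle does not ensure.
- *Cyclic coordinate descent.* Sun and Ye (2021) construct a quadratic on which cyclic descent is slower than randomized descent by a factor quadratic in the number of variables. Lee and Wright (2019) and Oswald and Zhou (2017) show how shuffling helps. The cost of a sequential order is also classical in tomography (Natterer, 1986).
- *Slowly moving projections.* Projections onto slowly moving subspaces can transport a vector with almost no loss of norm. This is the Zeno effect (Misra and Sudarshan, 1977). Evron et al (2022) use it to build worst-case task sequences in continual learning.

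Thus it is known that a bad order can be slow. The results just cited bound the speed of convergence, or exhibit designed instances. We determine the *function computed* by each sweep on an ordinary random sample, at new query points, and in the even case we find its first nonzero term. To our knowledge, neither the parity law nor the prediction from the slope of the posterior has been observed before.

## 1.3 Overview of the paper

Sections 2.1–2.2 define the algorithm and explain the mechanism. Sec. 2.3 states the theorems, Sec. 3 works out examples, and Sec. 4 lists what remains open. The proofs are in the Appendix (Sec. 5).

# 2 Method

## 2.1 Problem statement and notation

The examples $(X_i,c_i)\in\mathbb R^d\times\{1,\dots,C\}$, $i\le m$, are i.i.d., with $C\ge2$. We write $p$ for the density of $X$ and $\eta_c$ for the posterior of class $c$. The set $\mathrm{NN}_k(x)$ indexes the $k$ Euclidean nearest neighbors of $x$. A training point is queried like any other point, so it is one of its own neighbors.

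UNN solves one problem per class $c$, with labels $y_i=1$ if $c_i=c$ and $y_i=-1/(C-1)$ otherwise. We absorb the label into the leveraging coefficient, $\beta_j=\alpha_{jc}y_j$, so that the score is
$$h_c(x)=h_\beta(x)=\sum_{j\in \mathrm{NN}_k(x)}\beta_j .$$
The predicted class has the largest score. Starting from $\beta=0$, each round minimizes the surrogate risk $\frac1m\sum_i\psi(y_ih_\beta(X_i))$ exactly over one coefficient. This is Algorithm 2 of Piro et al (2010). For $\psi(u)=e^{-u}$ and $C=2$ it is their Algorithm 1.

A **sweep** of class $b$ visits the examples of that class in increasing order of their first coordinate. The **sorted lazy oracle** sweeps the classes $1,2,\dots,C,1,2,\dots$ in turn. We stop after a fixed number $n$ of sweeps. The lazy pass of $m$ rounds is the case $n=C$.

The conditional risk is $\Phi(x,h)=\mathbb E[\psi(yh)\mid X=x]$. For the squared loss $\psi(u)=(1-u)^2$, its minimizer is
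$$h_c^*(x)=\frac{\mathbb E[y\mid x]}{q(x)}=\frac{(C-1)(C\eta_c(x)-1)}{1+C(C-2)\eta_c(x)},\qquad q(x)=\mathbb E[y^2\mid x].$$
This is a strictly increasing function of $\eta_c(x)$.

For a nonempty set $S$ of classes, let $U_S$ be the open set of points near which $p\eta_b$ is $C^\infty$ and positive for $b\in S$, and identically zero for $b\notin S$. Our assumption is:

**(A)** The set $U=\bigcup_SU_S$ has probability one.

For $x\in U_S$, let $N_n(x)$ count the sweeps, among the first $n$, whose class is in $S$. In particular, $N_C(x)$ is the number of classes present at $x$.

## 2.2 Why a sweep reflects

Consider an idealized sweep on a regular one-dimensional grid, with the squared loss and target value 1. Let $V_j=\beta_1+\dots+\beta_j$. Round $j$ cancels the mean residual of the $k$ windows that contain $j$, so
$$V_j=1+\frac1k\sum_{l=1}^kV_{j-l}.$$
The linear solution has slope $2/(k+1)$. Hence a completed window has score close to 2.

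The line search is correct on average over the active windows. But it averages windows that are just starting with windows that are about to finish, and the finished ones overshoot by the full amount. The residual changes from $1$ to $-1$, and the next sweep changes it back.

## 2.3 Properties of lazy UNN

The first theorem shows that this picture survives random sampling, label noise and any dimension. Below, $X$ is an independent query and $m\to\infty$.

**Theorem 1** *Assume* **(A)**, *use the squared loss, and let $k=\lfloor m^a\rfloor$ with $1/(d+1)<a<1$. After $n$ sweeps, for every class $c$,*
$$h_c(X)-\bigl(1-(-1)^{N_n(X)}\bigr)h_c^*(X)\to0\quad\text{in probability}.$$
*The surrogate risk on the training set tends in probability to its initial value $\psi(0)=1$.* (proof in Appendix)

So one lazy pass agrees asymptotically with the Bayes rule where an odd number of classes are present. Where that number is even, all scores vanish. Vanishing scores could still be correctly ordered, but the next theorem shows that they need not be.

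Let $\kappa_d=\mathbb E(u_1-u_1')_+$ for independent uniform points $u,u'$ of the unit ball.

**Theorem 2** *Let $C=2$ and let $X$ be uniform on $[0,1]^d$. Suppose that $\eta_1$ is smooth, takes values in $(0,1)$, and equals $1/2$ near the boundary. Use the squared loss and $k=\lfloor m^a\rfloor$ with $\frac{8d+25}{9d+25}<a<1$. Let $\varrho$ be the radius of a ball of volume $k/m$. For even $n$,*
$$\frac{h_1(X)}{\varrho}+8n\kappa_d\,\partial_1\eta_1(X)\to0\quad\text{in probability}.$$
(proof in Appendix)

On the line we can treat general losses. Let $\psi\ge0$ be smooth, with $\psi''>0$ and $\psi'(0)<0$. The squared, exponential and logistic losses qualify.

When $0<\eta_c(x)<1$, the equation $\Phi(x,h)=\psi(0)$ has the root $0$ and a second root $h_c^\sharp(x)$, counted with multiplicity. This second root is the reflection of $0$, and it equals $2h_c^*$ for the squared loss. Set
$$\Gamma_c(x)=\int_0^1\bigl[\psi(0)-\Phi(x,u\,h_c^\sharp(x))\bigr]\,du .$$

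**Theorem 3** *Let $X$ be uniform on $[0,1]$, with all posteriors smooth and positive on $[0,1]$. Let $k/\log m\to\infty$ and $k/m\to0$. For every $x\in(0,1)$, in probability, $h_c(x)\to h_c^\sharp(x)$ if $n$ is odd, and $h_c(x)\to0$ if $n$ is even. If $n$ is even, $k^3/(m^2\log m)\to\infty$ and $\eta_c(x)\ne1/C$, then*
$$\frac mk\,h_c(x)\to\frac{n\,\Gamma_c'(x)}{\partial_h\Phi(x,0)}.\tag{1}$$
(proof in Appendix)

**Corollary 1** *Fix such a loss and a sequence $k=o(m)$ with $k^3/(m^2\log m)\to\infty$. One sorted lazy pass is Bayes consistent for all the distributions of Theorem 3 if and only if $C$ is odd.* (proof in Appendix)

# 3 Examples

The following are consequences of the theorems. We report no simulations.

## 3.1 Two classes

Write $\eta=\eta_1$. For the exponential loss, direct integration gives
$$h^\sharp=\log\frac{\eta}{1-\eta},\qquad \Gamma=1-\frac{2\tanh(h^\sharp/2)}{h^\sharp},\qquad \partial_h\Phi(x,0)=1-2\eta .$$
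The function $\Gamma$ has positive derivative in $|h^\sharp|$ away from zero. So the limit (1) has the sign of $-\eta'(x)$.

Take $\eta(x)=0.98+0.01x$ and $k=\lfloor m^{4/5}\rfloor$. The Bayes error is 1.5%. After sweeping the first class, UNN is Bayes consistent. After sweeping the second class as well, **its test error tends to 98.5%**. With the file sorted in decreasing order, the completed pass is consistent again.

For the squared loss, $\Gamma=\frac23(2\eta-1)^2$, and (1) equals $-\frac43n\eta'(x)$. This agrees with Theorem 2, which has a separate proof, since $\kappa_1=1/3$ and $\varrho=k/(2m)$.

Theorem 2 gives similar examples in every dimension. Let $\eta$ be close to 1 and increasing in $x_1$ on a large subcube. The Bayes error is then as close to 0, and the limiting test error as close to 1, as we wish.

## 3.2 Gaussian mixtures

Gaussian mixture classes satisfy **(A)**, with all classes present everywhere. The two-class distribution of Ripley (1994), used by Piro et al (2010), is of this kind. With the squared loss and $k=\lfloor\sqrt m\rfloor$, one sorted lazy pass on it returns scores tending to zero.

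Add a third Gaussian class, of any fixed positive probability, and the same algorithm becomes Bayes consistent. A second pass through the same file sends the scores back to zero.

# 4 Conclusion

On sorted data, the lazy oracle of UNN moves the score between two points of equal surrogate risk, once per class. This is compatible with convergence on a fixed sample as the number of rounds tends to infinity. It shows, however, that a fixed number of passes cannot be treated as an approximation of the optimum. For the squared loss there is a simple repair: by Theorem 1, the average of the scores after two consecutive sweeps converges to $h_c^*$ wherever the later class is present.

Our results have limits. For $d\ge2$ we treat only the squared loss with $a>1/(d+1)$, and the exponential loss remains open. In the even case we identify the prediction only when $k$ is large enough for the slope term to dominate our error bounds, and we have not optimized the exponent in Theorem 2. We make no claim about files that are shuffled within each class.

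# 5 Appendix

We fix the class $c$. "With high probability" (w.h.p.) means with probability tending to one. Constants may depend on the distribution, the loss, $n$, and the fixed compact sets and functions in use. We use the Bernstein and bounded differences inequalities, symmetrization and the contraction principle, as in Boucheron et al (2013).

## 5.1 The squared loss

*Preliminaries.* Put
$$r=(k/m)^{1/d},\qquad \varepsilon=(kr)^{-1/(4d+12)} .$$
Both are of the order of negative powers of $m$, and $k^{-1/2}\le\varepsilon^{2d+6}$. The symbol $\Lambda$ denotes a constant times a power of $\log m$, and may change from line to line.

Let $\mu$ be the law of $X$. Let $\hat r(x)$ be the distance from $x$ to its $k$th neighbor, and define $\varrho(x)$ by $\mu(B(x,\varrho(x)))=k/m$. Both functions are 1-Lipschitz. On compact subsets of $U$, the implicit function theorem shows that $\varrho/r$ is bounded away from zero and bounded in every $C^l$ norm.

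W.h.p., uniformly over the bounded functions $\varphi$ used below,
$$\Bigl|\sum_i\varphi(X_i,c_i)-m\mathbb E\varphi\Bigr|\le\Lambda\bigl(1+\sqrt{m\mathbb E|\varphi|}\bigr).\tag{2}$$
These functions are Lipschitz functions, with constants polynomial in $m$, restricted to sets cut out by boundedly many balls, half-spaces and inequalities $|z-x|\le\varrho(x)+s$, and differences of such functions. Each family has a bounded number of real parameters. Rounding the parameters gives $m^{O(1)}$ brackets of $L^1$ width $1/m$, so (2) follows from Bernstein's inequality and a union bound.

Let $\omega=\hat r-\varrho$. Near a compact $K\subset U$, (2) gives
$$|\omega(x)|\le\frac{\Lambda r}{\sqrt k},\qquad |\omega(x)-\omega(x')|\le\Lambda r\sqrt{\varepsilon/k}\quad\text{if }|x-x'|=O(\varepsilon r).\tag{3}$$
For the second bound, let $D(x)$ be the number of points in $B(x,\hat r(x))$ minus $m$ times its mass. Taylor's formula gives $\lambda(x)\omega(x)=-D(x)+O(\Lambda)$, where $\lambda(x)\asymp k/r$ is the derivative of $s\mapsto m\mu(B(x,s))$ at $\varrho(x)$. From $x$ to $x'$, $\lambda$ changes by a factor $1+O(\varepsilon)$. The two balls differ by mass $O(\varepsilon k/m)$, so $D$ changes by at most $\Lambda\sqrt{k\varepsilon}$.

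Every $k$-NN ball that meets $K$ has radius $O(r)$. Otherwise it would contain a ball near $K$ holding more than $k$ points. The same holds for the balls $B(x,\varrho(x))$.

*The energy identity.* Let $A_{ij}=[j\in\mathrm{NN}_k(X_i)]$, with columns $a_j$. We identify a function with its vector of values at the $X_i$. Set
$$\langle u,v\rangle=\sum_iy_i^2u_iv_i,\qquad n_j=\|a_j\|^2,\qquad \|e\|_*^2=\|Ae\|^2+\sum_jn_je_j^2 .$$
By (2) and (3), $n_j\gtrsim k$ when $X_j$ is near $K$. We write $\|\cdot\|_2$ for the unweighted norm.

The surrogate risk is $\|1/y-A\beta\|^2/m$, so round $j$ projects the residual onto $a_j^\perp$. A sweep started from a residual $v$ therefore adds coefficients $\beta(v)$ that are linear in $v$ and satisfy
$$\Bigl\langle a_j,\;v-\sum_{l\preceq j}\beta_l(v)a_l\Bigr\rangle=0$$
for each visited $j$. Here $\preceq$ is the order of the sweep. The next identity is the standard one for Gauss–Seidel iterations (Ostrowski, 1954).

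**Lemma 1** *Let $\gamma$ be supported on the swept class, and let $\rho_j=\langle a_j,v-\sum_{l\preceq j}\gamma_la_l\rangle$. If $e$ is the restriction of $\beta(v)-\gamma$ to an initial segment of the sweep, then*
$$\tfrac12\|e\|_*^2=\sum_je_j\rho_j.\tag{4}$$
*Moreover $\|\beta(v)\|_*\le2\|v\|$ and $\|v-A\beta(v)\|\le\|v\|$.*

*Proof.* On the segment, $\langle a_j,\sum_{l\preceq j}e_la_l\rangle=\rho_j$. Multiply by $e_j$ and sum to get (4). Taking $\gamma=0$ gives $\frac12\|e\|_*^2=\langle Ae,v\rangle$, which proves the second claim. The last claim holds for any product of orthogonal projections. ∎

The norm $\|\cdot\|_*$ also controls scores at new points.

**Lemma 2** *Let $K\subset U$ be compact, and take a grid of cubes of side $c_0r$, with $c_0$ a small constant. W.h.p., for all $e$ and all unions $\Omega$ of cubes meeting $K$,*
$$\int_\Omega|h_e|\le\Lambda\sqrt{|\Omega|/m}\,\|e\|_* .$$
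*Also $\sup_{e\neq0}\sqrt m\int_K|h_e|/\|e\|_*=O_P(1)$.*

*Proof.* Fix a cube $Q$. Condition on which indices fall in $Q$, say $m_Q$ of them, and on the points outside $Q$. W.h.p., for all $Q$, we have $m_Q\gtrsim k$, and at most $k$ points lie within $\operatorname{diam}Q$ of $Q$. For each $Q$ this event is determined by the conditioning.

On this event, for $x\in Q$, the set $\mathrm{NN}_k(x)$ consists of all indices in $Q$ and the $k-m_Q$ nearest outside points. So its indicator vector is a fixed function of $x$, of norm $\sqrt k$. The points in $Q$ are i.i.d. from $\mu(\cdot\mid Q)$. Define
$$G_Q=\sup_{\|e\|_2\le1}\Bigl(\mathbb E[|h_e(X)|\mid X\in Q]-\frac1{m_Q}\sum_{X_i\in Q}|h_e(X_i)|\Bigr),$$
with $G_Q=0$ off the event. Symmetrization and contraction give $\mathbb EG_Q=O(\sqrt{k/m_Q})=O(1)$. Moving one point changes $G_Q$ by at most $\sqrt k/m_Q$, so $G_Q$ is sub-Gaussian with bounded parameters.

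On $Q$, the function $h_e$ involves only the $e_j$ with $X_j$ within $O(r)$ of $Q$. Let $t_Q^2$ be the sum of $n_je_j^2$ over these $j$, plus $\sum_{X_i\in Q}y_i^2h_e(X_i)^2$. Then $\sum_Qt_Q^2\lesssim\|e\|_*^2$ and
$$\int_Q|h_e|\lesssim\frac{\sqrt k}{m}(1+G_Q)\,t_Q .$$
Sum over the $O(|\Omega|m/k)$ cubes by Cauchy–Schwarz. The first claim uses $\max_QG_Q\le\Lambda$, and the second uses $\mathbb EG_Q^2=O(1)$. ∎

Next, a sweep hardly touches the label noise.

**Lemma 3** *Let $K\subset U$ be compact, or let $K=[0,1]^d$ in the setting of Theorem 2. Put $\xi_i=(1/y_i-h_c^*(X_i))[X_i\in K]$. Every sweep satisfies $\|\beta(\xi)\|_*=O_P(\sqrt{m\varepsilon})$.*

*Proof.* In both cases, w.h.p. the radii $\hat r$ are of order $r$ on $K$, and $n_j\gtrsim k$ for all neighbors $j$ of points of $K$. Given the $X_i$, the variables $\zeta_i=y_i^2\xi_i$ are independent, bounded and centered.

Keep only the rows of $A$ with $X_i\in K$, and call the result $A_K$. Let $\Pi$ average these rows within each cell of a grid of side $\varepsilon r$. Two rows in one cell differ in $O(\varepsilon k)$ entries, by (2) and the Lipschitz property of $\hat r$. Therefore, conditionally on the $X_i$ and w.h.p.,
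$$\mathbb E\|\Pi\zeta\|_2^2\lesssim(\varepsilon r)^{-d}\le m\varepsilon,\qquad \mathbb E\|A_K^\top(I-\Pi)\zeta\|_2^2\lesssim\|(I-\Pi)A_K\|_F^2\lesssim mk\varepsilon .$$
For $e=\beta(\xi)$, (4) gives
$$\tfrac12\|e\|_*^2=(A_Ke)^\top\zeta\lesssim\|e\|_*\bigl(\|\Pi\zeta\|_2+k^{-1/2}\|A_K^\top(I-\Pi)\zeta\|_2\bigr).$$
Markov's inequality finishes the proof. ∎

The main lemma describes the effect of a sweep on a smooth residual.

**Lemma 4** *Let $b\in S$. Let the deterministic functions $g=g_m$ be supported in a fixed compact subset of $U_S$ and bounded in every $C^l$ norm. Put*
$$\gamma_j=\frac{g(X_j)\,[c_j=b]}{k\,\eta_b(X_j)} .$$
*There is a function $v=g/2+O(r)$ such that, w.h.p., the sweep of class $b$ satisfies*
$$\|\beta(v)-\gamma\|_*\le\Lambda\sqrt{m\varepsilon},\qquad \sup_x|h_\gamma(x)-g(x)|=O(r+\Lambda/\sqrt k).$$
*In the setting of Theorem 2, $v=g/2-\kappa_d\varrho\,\partial_1g+O(r^2)$, and the last bound improves to $O(r^2+\Lambda/\sqrt k)$.*

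*Proof.* All functions below vanish outside an $O(r)$-neighborhood of the support of $g$. Define the partial scores
$$\hat G(x,t)=\sum_j\gamma_j\bigl[|X_j-x|\le\hat r(x),\ X_{j1}\le t\bigr],\qquad G(x,t)=\frac mk\int_{B(x,\varrho(x))\cap\{w_1\le t\}}g\,d\mu(w).$$
By (2) and (3), $\Delta=\hat G-G$ satisfies $|\Delta|\le\Lambda/\sqrt k$. Taking $t=\infty$ gives both bounds on $h_\gamma$, since $G(x,\infty)$ is the average of $g$ over a ball centered at $x$.

**Step 1: choice of $v$.** Put $F(x,t)=v(x)-G(x,t)$. We arrange that
$$\bar\rho(z)=m\int[|z-x|\le\varrho(x)]\,q(x)F(x,z_1)\,d\mu(x)=O(1).\tag{5}$$
Substitute $z=x+\varrho(x)u$, with $u$ uniform in the unit ball. The solution $x=x(z,u)$ equals $z+O(r)$ in every $C^l$ norm in $z$. We get $\bar\rho=kq\,(Tv-Lg)$, where
$$Tv(z)=\mathbb E_u[J\,v(x)],\qquad Lg(z)=\mathbb E_u\bigl[J\,G(x,x_1+\varrho(x)u_1)\bigr],$$
and $J=J(z,u)=1+O(r)$ in every $C^l$ norm. With $u'$ also uniform in the unit ball,
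$$G(x,x_1+\varrho(x)u_1)=\frac{\mathbb E_{u'}\bigl[(gp)(x+\varrho(x)u')\,[u_1'\le u_1]\bigr]}{\mathbb E_{u'}\bigl[p(x+\varrho(x)u')\bigr]} .$$
So $Lg$ is bounded in every $C^l$ norm, and $Lg=g/2+O(r)$ because $\Pr(u_1'\le u_1)=1/2$. Also $\|(I-T)f\|_{C^l}\lesssim r\|f\|_{C^{l+1}}$.

Choose a fixed $l_0$ with $r^{l_0}\le1/k$, and set $v=\sum_{l<l_0}(I-T)^lLg$. Then $Tv-Lg=-(I-T)^{l_0}Lg=O(1/k)$, which is (5). The function $F$ is bounded and $O(1/r)$-Lipschitz.

In the setting of Theorem 2, $J=1$ and $\varrho$ is constant. Then $I-T$ is $O(r^2)$ on smooth functions, and
$$Lg(z)=\mathbb E\bigl[g(z+\varrho(u'-u))\,[u_1'\le u_1]\bigr]=\tfrac12g(z)-\kappa_d\varrho\,\partial_1g(z)+O(r^2).$$

**Step 2: the defect is small and varies slowly.** In Lemma 1 we have $\rho_j=\rho(X_j)$, where
$$\rho(z)=\sum_iy_i^2\,[|z-X_i|\le\hat r(X_i)]\,\bigl(v(X_i)-\hat G(X_i,z_1)\bigr).$$
We claim that
$$|\rho(z)|\le\Lambda\sqrt k,\qquad|\rho(z)-\rho(z')|\le\Lambda\sqrt{k\varepsilon}\quad\text{if }|z-z'|=O(\varepsilon r).\tag{6}$$
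Let $\hat\chi_i=[|z-X_i|\le\hat r(X_i)]$ and $\chi_i=[|z-X_i|\le\varrho(X_i)]$. Then
$$\rho(z)=\sum_iy_i^2\chi_iF(X_i,z_1)-\sum_iy_i^2\hat\chi_i\Delta(X_i,z_1)+\sum_iy_i^2(\hat\chi_i-\chi_i)F(X_i,z_1).$$
We prove (6) for each sum.

The first sum has i.i.d. terms and mean $\bar\rho(z)=O(1)$. Its terms have $L^1$ norm $O(k/m)$, and their increments have $L^1$ norm $O(\varepsilon k/m)$. So (2) applies.

The second sum has $O(k)$ terms of size $\Lambda/\sqrt k$. Only $O(\varepsilon k)$ of them have $\bigl||z-X_i|-\varrho(X_i)\bigr|=O(\varepsilon r)$, and we bound the increments of those by their size. For the others, $\hat\chi_i$ is the same at $z$ and $z'$, and
$$|\Delta(X_i,z_1)-\Delta(X_i,z_1')|\le\Lambda\sqrt{\varepsilon/k}.$$
Indeed, (2) bounds the sampling error in the slab between $z_1$ and $z_1'$. What remains is the part of this slab between the spheres of radii $\varrho(X_i)$ and $\hat r(X_i)$. For $d\ge2$ it is a fraction $O(\sqrt\varepsilon)$ of that shell, and for $d=1$ it is empty.

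The third sum has at most $\Lambda\sqrt k$ nonzero terms, by (2) and (3). To compare $z$ with $z'$, split the unit sphere into $O(\varepsilon^{1-d})$ polyhedral patches $P$ of diameter $O(\varepsilon)$. The contributing points in directions $P$ from $z$, and those in directions $P$ from $z'$, all lie within $O(\varepsilon r)$ of one point $x_P$.

Replace $\omega(X_i)$ by $\omega(x_P)$, and $F$ by $F(x_P,z_1)$. By (2) and (3), the error on each patch is at most $\Lambda(|P|\sqrt{k\varepsilon}+k^{1/4})$. We are left with the $y_i^2$-weighted count of points in directions $P$ for which $|z-X_i|-\varrho(X_i)$ lies between $0$ and $\omega(x_P)$. By (2), this count is within $\Lambda k^{1/4}$ of
$$m\int_P\Bigl|\int_0^{\omega(x_P)}\frac{(qp)(z+s\theta)\,s^{d-1}}{1-\theta\cdot\nabla\varrho(z+s\theta)}\,d\tau\Bigr|\,d\theta,\qquad\text{where } s-\varrho(z+s\theta)=\tau .$$
This integral is at most $\Lambda|P|\sqrt k$, and changes by a factor $1+O(\varepsilon)$ when $z$ becomes $z'$. Summing over the patches bounds the increment by $\Lambda(\sqrt{k\varepsilon}+\varepsilon^{1-d}k^{1/4})$. Since $\varepsilon^{-d}\le k^{1/4}$, (6) follows.

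**Step 3: a slowly varying defect is harmless.** Inserting the bound $|\rho|\le\Lambda\sqrt k$ directly into (4) would give only $\Lambda\sqrt m$. We gain a power of $m$ by using all the intermediate states of the sweep.

Among the restrictions of $\beta(v)-\gamma$ to initial segments, let $e$ have the largest norm $M=\|e\|_*$. Cut space into slabs $I=\{t-\tau<z_1\le t\}$ of width $\tau=\varepsilon^3r$. The restriction $e^I$ of $e$ to a slab is a difference of two initial restrictions, so $\|e^I\|_*\le2M$.

Put $\delta=\varepsilon^2r$. For $w$ in the layer $t+\delta\le w_1\le t+\delta+\tau$, let $x(w)$ be the center whose ball of radius $\varrho(x(w))$ has its rightmost point at $w$. Let $\hat B_w$ be the $k$-NN ball of $x(w)$.

We have $\Lambda/\sqrt k\le\varepsilon^3$. So by (3), each cross-section of $\hat B_w\cap I$ is a $(d-1)$-dimensional ball centered at $(w_2,\dots,w_d)$, of radius $(1+O(\varepsilon))R(w)$, where
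$$R(w)=\sqrt{2\delta\varrho(x(w))}\asymp\varepsilon r .$$
Let $\nu(w)$ be the volume of a $(d-1)$-dimensional ball of radius $R(w)$, with $\nu=1$ if $d=1$. Over distances $O(\varepsilon r)$, $R$ changes by a factor $1+O(\varepsilon)$. Hence, for $z\in I$ near the support of $g$,
$$\int_{\text{layer}}\frac{[z\in\hat B_w]}{\tau\nu(w)}\,dw=1+O(\varepsilon).$$
All contributing $w$ are within $O(\varepsilon r)$ of $z$, so (6) gives
$$\rho(z)=\int_{\text{layer}}\frac{\rho(w)\,[z\in\hat B_w]}{\tau\nu(w)}\,dw+O(\Lambda\sqrt{k\varepsilon}).$$

Set $z=X_j$, multiply by $e_j$, and sum. The remainders occur only where $n_j\gtrsim k$, so they contribute at most $\Lambda\sqrt{m\varepsilon}\,M$. The main terms contribute
$$\sum_I\int_{\text{layer}}\frac{\rho(w)\,h_{e^I}(x(w))}{\tau\nu(w)}\,dw .$$
There are $O(1/\tau)$ relevant slabs. For each of them, the map $w\mapsto x(w)$ has Jacobian $1+O(r)$, and the relevant centers lie in a union of grid cubes of volume $O(r)$. By Lemma 2 the sum is at most
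$$\frac{\Lambda\sqrt k}{\tau^2(\varepsilon r)^{d-1}}\sqrt{\frac rm}\,M=\frac{\Lambda\,\varepsilon^{-d-5}}{\sqrt{kr}}\sqrt m\,M=\Lambda\,\varepsilon^{d+1}\sqrt m\,M .$$
Thus (4) gives $M^2\le\Lambda\sqrt{m\varepsilon}\,M$. ∎

*Proof of Theorem 1.* Fix $\delta>0$. By **(A)** and the law of large numbers, we can choose a compact $K\subset U$ and functions $f_S\in C_c^\infty(U_S)$ such that $f=\sum_Sf_S$ is within $\delta$ of $h_c^*$ in $L^2(\mu)$ and, w.h.p.,
$$1/y=f+\xi+s,\qquad\|s\|\le\delta\sqrt m .$$
Here $\xi$ is as in Lemma 3. The algorithm is linear in the initial residual, so we follow the three terms separately. By Lemma 1, an error in the residual never grows, and each sweep turns it into coefficients of at most twice its norm.

- The term $s$ contributes coefficients of norm at most $2n\delta\sqrt m$.
- By Lemma 3, $\xi$ remains in the residual up to $o_P(\sqrt m)$, and contributes coefficients of norm $o_P(\sqrt m)$.
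- A sweep of a class $b\notin S$ leaves $\pm f_S$ unchanged, since no prototype of that class is near its support. For $b\in S$, apply Lemma 4 with $g=\pm2f_S$. Up to errors of norm $o_P(\sqrt m)$, the sweep adds the coefficients $\gamma$ and changes $\pm f_S$ into $\mp f_S$.

The final coefficients are therefore $\bar\gamma+e$, where
$$h_{\bar\gamma}=(1-(-1)^{N_n})f+o_P(1)\ \text{uniformly},\qquad\|e\|_*\le(2n\delta+o_P(1))\sqrt m .$$
Apply the second part of Lemma 2 on any fixed compact subset of $U$. Its $O_P(1)$ factor does not depend on $\delta$. Letting $\delta\to0$ and then exhausting $U$ proves the first claim.

Since $\|Ae\|\le\|e\|_*$, the same approximation holds in mean square on the training set. The limit score takes the values $0$ and $2h_c^*$, and $\Phi(x,h)=1-2qh_c^*h+qh^2$ equals 1 at both. This proves the second claim. ∎

*Proof of Theorem 2.* Here $f=h_1^*=2\eta_1-1$ is smooth with compact support in the open cube. With $K=[0,1]^d$ we have $1/y=f+\xi$ exactly. The condition on $a$ says that $\Lambda\sqrt\varepsilon=o(r)$. So the errors in Lemmas 3 and 4 are $o_P(r\sqrt m)$ in norm, and $\Lambda/\sqrt k=o(r)$.

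Let $\mathcal D=4\kappa_d\varrho\,\partial_1$. Given a smooth residual $u$, apply Lemma 4 with $g=2u+\mathcal Du$. Then $v=u+O(r^2)$. Up to negligible errors, the sweep adds $g$ to the score and leaves the residual $-(u+\mathcal Du)$.

By induction, the smooth residual after $n$ sweeps is $(-1)^n(f+n\mathcal Df)+O(r^2)$. For even $n$, the final coefficients are thus $\bar\gamma+e$ with
$$h_{\bar\gamma}=-n\mathcal Df+o_P(r)=-8n\kappa_d\varrho\,\partial_1\eta_1+o_P(r),\qquad\|e\|_*=o_P(r\sqrt m).$$
Lemma 2 concludes the proof. ∎

## 5.2 General losses on the line

*Proof of Theorem 3.* Index the points in increasing order, and put $W=k/m$ and $\sigma=\sqrt{\log m/k}$. The neighbors of $X_i$ form a window $\{l_i,\dots,l_i+k-1\}$, with $l_i$ nondecreasing. Bernstein's inequality, applied to interval counts and to labels, gives w.h.p.:

- $X_i=i/m+O(\sigma)$ for all $i$;
- $l_i=\max(1,i-k/2)+O(k\sigma)$ for $i\le m-k$;
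- every interval of at most $3k$ indices contains $\sum_i\eta_b(i/m)+O(k\sigma)$ examples of class $b$.

In particular, consecutive examples of one class are $O(k\sigma)$ indices apart.

We prove the following statement by induction on the number of sweeps. There are smooth functions $o_0,o_1$ and a constant $\theta<1$ such that, with $o=o_0+Wo_1$, the window starting at any $l\le m-O(k)$ has score
$$o\bigl((l+k/2)/m\bigr)+O\bigl(W^2+\sigma+\theta^{\,l/k}\bigr).\tag{7}$$
Moreover $o_0$ alternates between $0$ and $h^\sharp=h_c^\sharp$. Initially $o=0$. We ignore the last $O(k)$ indices at each sweep, since their updates do not affect earlier windows.

**Step 1: a trial solution.** For a smooth function $s=s_0+Ws_1$, set
$$H(x,t)=o(x)+\frac1W\int_{x-W/2}^ts,\qquad \mathcal F(t,W)=\frac1W\int_{t-W/2}^{t+W/2}\partial_h\Phi(x,H(x,t))\,dx .$$
The substitution $x=t+W(\frac12-u)$ shows that $\mathcal F$ is smooth in $(t,W)$, with
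$$\mathcal F(t,0)=\int_0^1\partial_h\Phi(t,o_0+us_0)\,du .$$
This expression has positive derivative in $s_0$. It vanishes at $s_0=h^\sharp$ if $o_0=0$, and at $s_0=-h^\sharp$ if $o_0=h^\sharp$. The implicit function theorem also shows that $h^\sharp$ is smooth.

Next, $\partial_W\mathcal F(t,0)$ is affine in $s_1(t)$, with coefficient $\int_0^1u\,\partial_h^2\Phi\,du>0$. So we can choose a smooth $s_1$ for which $\mathcal F=O(W^2)$. We will show that (7) holds after the sweep with $o+s$ in place of $o$.

Let $V_j$ be the sum of the sweep's increments up to index $j$, with $V_0=0$. Let $h_i$ be the score of $X_i$ before the sweep, $\ell_i(h)=\psi(y_ih)$, and $R_j=\{i:j-k<l_i\le j\}$. If $j$ is not in the swept class, then $V_j=V_{j-1}$. Otherwise $V_j$ is the unique solution of
$$\frac1k\sum_{i\in R_j}\ell_i'\bigl(h_i+V_j-V_{l_i-1}\bigr)=0.\tag{8}$$
It is finite because $R_j$ contains labels of both signs.

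The trial sequence is $V_j^0=W^{-1}\int_0^{j/m}s$. Divide the indices into stages $(j_0,j_0+2k]$, with $j_0=2k\nu$ and $\nu=0,1,\dots$. By the three sampling facts, summation by parts and (7), substituting $V^0$ into (8) leaves an error $O(\Delta_\nu)$ in stage $\nu$, where
$$\Delta_\nu=W^2+\sigma+\theta^{\nu}.$$
For $\nu=0$ this just says that the error is bounded.

**Step 2: one stage started from the trial solution.** Let $\tilde V$ equal $V^0$ up to $j_0$ and follow the exact recursion during stage $\nu$. We claim that $|\tilde V_j-V_j^0|=O(\Delta_\nu)$ in this stage.

For $E>0$, use the barrier $\bar V_j=V_j^0+E(1+(j-j_0)/k)$ for $j>j_0$. We show inductively that $\tilde V_j\le\bar V_j$ at swept indices. This implies $\tilde V_j\le\bar V_j+O(\sigma)$ at the indices between them.

Substitute $\bar V_j$ for the unknown in (8). Each argument exceeds its trial value by at least $Eb_i-O(\sigma)$. Here $b_i=1$ if $l_i-1\le j_0$, and $b_i=(j-l_i+1)/k$ otherwise. For any $\delta>0$, only $O((\delta+\sigma)k)$ rows have $b_i<\delta$. The left side of (8) is increasing, so it suffices to make it nonnegative.

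- If $\Delta_\nu$ is below a small constant, take $E\le1$ to be a large multiple of $\Delta_\nu$. This works because $\psi''$ is bounded above and below on compact sets.
- Otherwise take $E$ to be a large constant. As $h\to\infty$, every $\ell_i'(h)$ has a nonnegative limit, possibly infinite. The limit is positive when $y_i<0$, which holds for a fixed fraction of the rows. The rows with $b_i<\delta$ contribute at least $-O(\delta+\sigma)$. So choose $\delta$ small and then $E$ large.

The lower barrier is symmetric, and the claim follows.

**Step 3: the recursion forgets its past.** We use a Doeblin-type averaging argument. Let $\omega_\nu$ be the oscillation (maximum minus minimum) of $V-V^0$ on the last $k$ indices of stage $\nu$. Step 2 gives $\omega_0=O(1)$.

For $\nu\ge1$, put $Z=V-\tilde V$ and subtract the two instances of (8). By the mean value theorem, at a swept index, $Z_j$ is a convex combination of the $Z_{l_i-1}$, $i\in R_j$. Hence $Z$ stays in its range on $(j_0-k,j_0]$, an interval of length $\omega_{\nu-1}$. The arguments of the $\ell_i''$ are then bounded in terms of $\omega_{\nu-1}$. So all weights are at least $\lambda(\omega_{\nu-1})/k$, for a positive nonincreasing function $\lambda$.

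Consider the $(1+o(1))k/4$ rows with $l_i-1\in(j_0-k/4,j_0]$. By symmetry, assume that at least half of them have $Z_{l_i-1}$ in the lower half of the range. These rows belong to $R_j$ for every $j\in(j_0,j_0+k/4]$. So, apart from the first $O(k\sigma)$ such indices, $Z_j$ lies below the top of the range by a fixed fraction of its length.

Repeat this argument on each of the next seven blocks of $k/4$ indices, using the preceding block. Together with Step 2, it gives
$$\omega_\nu\le\vartheta(\omega_{\nu-1})\,\omega_{\nu-1}+O(\Delta_\nu),$$
where $\vartheta<1$ is a nondecreasing function.

Let $\Omega$ exceed by 1 the sum of the bound on $\omega_0$ and of all the terms $O(\theta^\nu)$. Since $W^2+\sigma\to0$, induction shows that $\omega_\nu\le\Omega$ for large $m$. The contraction factor is then at most $\vartheta(\Omega)$, and so
$$\omega_\nu=O(W^2+\sigma+\theta_1^\nu)\quad\text{for some }\theta_1<1.$$

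On stage $\nu$ together with the preceding $k$ indices, $V-V^0$ has oscillation at most $\omega_{\nu-1}+O(\Delta_\nu)$. The sweep adds $V_{l+k-1}-V_{l-1}$ to the window starting at $l$. The corresponding increment of $V^0$ is $s((l+k/2)/m)+O(W^2+1/k)$. This completes the induction for (7).

The window of a fixed query $x\in(0,1)$ has $(l+k/2)/m\to x$ and $\theta^{\,l/k}=o(W)$. Thus $h_c(x)\to o_0(x)$, which proves the first assertion.

**Step 4: the first-order term.** Define the loss saved on the active windows,
$$\mathcal E(t,W)=\frac1W\int_{t-W/2}^{t+W/2}\bigl[\Phi(x,o(x))-\Phi(x,H(x,t))\bigr]\,dx .$$
It is smooth in $(t,W)$. At $W=0$ it equals $\Gamma_c(t)$ in every sweep, because $\Phi(t,o_0)=\psi(0)$ and the score runs over the segment between $0$ and $h^\sharp$.

Differentiate $W\mathcal E$ in $t$. The upper endpoint contributes zero, and the interior contributes $-s(t)\mathcal F=O(W^2)$. At the lower endpoint, $H=o+s+O(W^2)$. Therefore
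$$\Phi(x,o(x)+s(x))-\Phi(x,o(x))=W\Gamma_c'(x)+O(W^2).$$
Sum over an even number $n$ of sweeps. The final score is $o=Wo_1$, so
$$\partial_h\Phi(x,0)\,o_1(x)=n\Gamma_c'(x).$$
Here $\partial_h\Phi(x,0)=\psi'(0)(C\eta_c(x)-1)/(C-1)$ is nonzero. The extra condition on $k$ is $\sigma=o(W)$, so (7) yields (1). ∎

*Proof of Corollary 1.* The value $h^\sharp$ solves $\eta_cA(h)+(1-\eta_c)B(h)=0$, where
$$A(h)=\frac{\psi(h)-\psi(0)}h,\qquad B(h)=\frac{\psi(-h/(C-1))-\psi(0)}h .$$
Both functions are strictly increasing, and $A(0)<0<B(0)$ by continuous extension. Hence $A<0<B$ at the root, and the root is strictly increasing in $\eta_c$. For odd $C$, Theorem 3 and dominated convergence now give Bayes consistency.

Let $C$ be even. As a function of $\eta_c$, $\Gamma_c$ is zero at $1/C$ and positive elsewhere, so its derivative is nonzero on some open interval. Choose smooth positive posteriors such that, at $x=1/2$, none equals $1/C$, the largest is unique, and $\eta_1$ passes through this interval with nonzero slope. If $C\ge4$, also keep one other posterior constant. If $C=2$, the two scores are opposite. In both cases the limits (1) at $x=1/2$ are not all equal.

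Replacing $x$ by $1-x$ in the distribution reverses the signs of all these limits and preserves the Bayes class at $1/2$. For one of the two distributions, the Bayes class therefore fails to maximize (1) at $1/2$. By continuity it fails on an interval, and the excess risk stays bounded away from zero. ∎
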